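# On the sampling conditions for polynomial convergence of decomposition algorithms for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sampling-based Benders decomposition (SDDP, CUPPS, AND, ReSa, DOASA) for $T$-stage stochastic linear programs with stagewise independent right-hand sides and at most $q$ outcomes per stage. For every sampling procedure that does not look at the iterates, we bound the worst-case expected number of iterations from above and below in terms of one quantity, which depends only on the procedure and the scenario probabilities. The worst case is over tie-breaking rules and over problems with normalised costs, bounded multipliers and $n$ state variables. The lower bounds require $n\ge 2q+2$ and a large enough multiplier bound. For fixed such $n$ and $q$, we obtain a necessary and sufficient condition for the complexity to be polynomial in $T$ and the multiplier bound. In particular, if SDDP draws its forward paths with fixed positive probabilities $\tilde p$ in place of the true ones $p$, its worst-case complexity at any fixed accuracy is $\exp(T\,\mathrm{KL}(p\|\tilde p)+O(\sqrt T))$.

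**Keywords:** Multistage stochastic programming, sampling, iteration complexity.

## 1 Introduction

Sampling-based decomposition methods are used on scenario trees that are far too large to enumerate. Linowsky and Philpott [11] placed SDDP [14], CUPPS [2], AND [3] and ReSa [8] in one class, and asked which properties of the sampling make such a method converge. Their main theorem asserts convergence with probability 1 (wp1) under a cut-sampling property (CSP) and a sample-intersection property (SIP). Philpott and Guan [15] pointed out an implicit independence assumption in its proof, and gave a finite-convergence argument for a class called DOASA. Girardeau, Leclère and Philpott [7] treated convex problems.

These arguments wait for every node of the tree to be sampled, so they cannot distinguish a useful procedure from one that needs exponentially many iterations. The first complexity bounds for random sampling [6, 9, 17] were also exponential in the horizon $T$. Leclère [10] recently proved a bound that is polynomial in $T$ in fixed state dimension, for forward paths drawn from the true distribution independently of earlier iterations. This leaves open the quantitative form of the question in [11]: which sampling procedures have polynomial complexity, and how slow are the others?

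We answer this in terms of *coverage*. Consider the sets of nodes that a true scenario meets with probability at least $\eta$. The coverage $\kappa(\eta)$ is the least probability that an iteration computes a dual solution in such a set. Let $W(\eta)$ be the worst-case expected number of iterations needed for accuracy $\eta$, when costs-to-go lie in $[0,1]$, there are $n$ state variables, and the scaled multipliers are bounded by $L$. For independent, identically distributed (i.i.d.) iterations we prove

$$\frac{M}{\kappa(\eta+\varepsilon)}\le W(\eta)\le\frac{N}{\kappa(\eta-\varepsilon)},$$

where $M\ge1$, and $N$ is polynomial in $T,q,L,1/\varepsilon$ for fixed $n$. The lower bound assumes $n\ge2q+2$ and $L\ge2qT$. Without the factor $M$, it holds for every tie-breaking rule as soon as $L\ge2q$. Theorem 11 extends the two-sided bound to arbitrary dependence between iterations. There are two main consequences:

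1. partial sampling in the backward pass preserves polynomial complexity, if each outcome is used with a probability bounded away from zero whatever the forward path;
2. a fixed bias in the forward pass makes the worst-case complexity exponential, at a rate that we determine exactly.

Our upper bound builds on Leclère's accounting of Bellman residuals, which comes from the analysis of real-time dynamic programming [5]. We do not claim to improve his bound for the procedure he studies. Coverage is related to the concentrability coefficients of approximate dynamic programming [12]. To our knowledge, earlier lower bounds for these methods (see [13, 17]) measure the effect of dimension and accuracy, and not that of the sampling procedure.

Section 2 describes the algorithms and defines coverage. Section 3 proves the bounds, and Section 4 evaluates them for particular algorithms.

## 2 Multistage decomposition

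Let $T\ge2$ and $q\ge2$. We work under the assumptions of [11].

A.1 Only the right-hand sides are random.

A.2 Stage $t\ge2$ has outcomes $\omega_{ti}$, $i=1,\dots,q_t\le q$, with probabilities $p_{ti}>0$.

A.3 The outcomes of different stages are independent.

A.4 After any feasible earlier decisions, each stage has a nonempty bounded feasible region.

The optimal value is $Q_1=\min\{c_1^\top x+\mathcal Q_2(x):A_1x=b_1,\ x\ge0\}$, where $\mathcal Q_{T+1}=0$ and

$$\mathcal Q_t(x_{t-1})=\sum_ip_{ti}Q_t(x_{t-1},\omega_{ti}),$$

$$Q_t(x_{t-1},\omega)=\min\{c_t^\top x+\mathcal Q_{t+1}(x):A_tx=\omega-B_{t-1}x_{t-1},\ x\ge0\}.$$

We take $c_t\ge0$, so that zero is a valid initial cut. This can always be arranged. By A.4 there is $y_t$ with $A_t^\top y_t>0$. Adding a large multiple of $y_t^\top(A_tx_t+B_{t-1}x_{t-1})$ to the objective, for $t=T,\dots,1$ with $B_0=0$, changes the expected cost by a constant.

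Let $\Theta^k_{t+1}$ be the maximum of the cuts for $\mathcal Q_{t+1}$ at the start of iteration $k$, with $\Theta^k_{T+1}=0$. Replacing $\mathcal Q_{t+1}$ by $\Theta^k_{t+1}$ gives the approximate problem $[AP_t^k]$. Its value is $C_t^k(x_{t-1},\omega)$, or $C_1^k$ in the first stage. An optimal dual solution $(\pi,\rho)$ defines the *dual function*

$$\lambda(x,\omega)=\pi^\top(\omega-B_{t-1}x)+\rho^\top\alpha,$$

where $\alpha$ is the vector of cut intercepts. It equals the value of the approximate problem at the pair $(x,\omega)$ for which it was computed. Each stage stores its dual functions, beginning with the zero function. We write $\Lambda_t^k$ for their maximum at the start of iteration $k$.

### 2.1 The class of algorithms

**Definition 1 (Sampled cut)** *For each $i$, let $\lambda_i$ be a stored function of stage $t$ that is largest at $(\bar x,\omega_{ti})$. Then $\sum_ip_{ti}\lambda_i(\cdot,\omega_{ti})$ is a sampled cut at $\bar x$.*

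A *node* of stage $t$ is a sequence $\nu=(i_2,\dots,i_t)$, and $\omega_\nu$ denotes its last outcome. The root is the only node of stage 1. Iteration $k$ of multistage sampled Benders decomposition (MSBD) is as follows.

**Step 1 (Candidate solutions).** Fix a policy $(x_\nu^k)$ in which each $x^k_\nu$ solves $[AP_t^k]$, given $\omega_\nu$ and the decision at the parent of $\nu$. Only the decisions needed in Step 3 are actually computed.

**Step 2 (Sampling).** Draw a set $S^k$ of non-root nodes, and a set $V^k$ of non-leaf nodes that contains their parents.

**Step 3 (Cut generation).** For each $\nu\in S^k$, with parent $\mu$, solve the approximate problem at $(x_\mu^k,\omega_\nu)$ with the cuts then available, and store a dual function. For each $\mu\in V^k$, add a sampled cut at $x^k_\mu$ after its children in $S^k$ have been treated.

The stages may be processed in any order in Step 3. The algorithm of [11] draws a path $(\omega_t^k)$ and sets of outcomes $\Omega_t^k$. In that case $V^k$ consists of the non-leaf nodes of the path, and $S^k$ of their children with outcomes in $\Omega_t^k$. The multipath schemes of [11] are also included.

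A *sampling procedure* is a random sequence $(S^k,V^k)$ adapted to a filtration $(\mathcal F_k)$. Its law may depend on the tree and its probabilities, but not on the other data. A *solver* is a rule for making the remaining choices, in particular for breaking ties. The policy of iteration $k$ must be $\mathcal F_{k-1}$-measurable, and the other choices $\mathcal F_k$-measurable.

We measure the error by

$$\Delta^k=c_1^\top x_1^k+\mathcal Q_2(x_1^k)-C_1^k .$$

This is the sum of $Q_1-C_1^k$ and the suboptimality of $x_1^k$, the quantities treated in Theorems 10 and 11 of [11].

**Lemma 2** *Every stored function is a minorant of $Q_t$, and every cut is a minorant of $\mathcal Q_t$. Suppose that certain inequality rows have had zero multipliers in all dual solutions computed so far. Then the same statements hold for the value functions of the problem with these rows deleted.*

**Proof:** We prove the second statement, which contains the first, by induction on the order of computation. Each dual solution remains dual feasible when the rows are deleted, and the cuts that it uses are valid for the relaxed problem. By weak duality, its dual function is a minorant of the relaxed $Q_t$. A sampled cut is an average of such minorants. □

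**Definition 3 (Worst-case complexity)** *Fix the tree and its probabilities, an integer $n\ge1$, and $L\ge1$. A problem and a solver form an admissible pair if, for some $D>0$:*

*B.1 each $B_t$ has at most $n$ nonzero columns, and the corresponding subvector of $x_t$ (the state) lies in a fixed Euclidean ball of radius $D$ under all feasible policies;*

*B.2 every computed dual solution satisfies $D\|B_{t-1}^\top\pi\|\le L$;*

*B.3 $Q_t(x_{t-1},\omega_{ti})\le1$ for all $t\ge2$ and $i$, under all feasible policies.*

*For $0<\eta<1$ let $\tau_\eta=\inf\{k:\Delta^k\le\eta\}$. Then $W(\eta)$ is the supremum of $\mathbb E\tau_\eta$ over admissible pairs.*

Condition B.3 only fixes the unit of cost. If dual solutions are extreme points, as in [11], then only finitely many distinct cuts and multipliers $\pi$ can arise (see [15]), so B.2 holds for some $L$.

### 2.2 Two measures of a sampling procedure

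For a set $U$ of non-root nodes, let $P(U)$ be the probability that a scenario drawn with the true probabilities passes through $U$. Below, $0<\eta\le1$ and $1/0=\infty$.

**Definition 4 (Coverage)** *The coverage of iteration $k$ is*

$$\kappa_k(\eta)=\min\{\Pr(S^k\cap U\ne\emptyset\mid\mathcal F_{k-1}):P(U)\ge\eta\}.$$

*The procedure is i.i.d. if $S^k$ is independent of $\mathcal F_{k-1}$ and has the same law for all $k$. We then write $\kappa(\eta)$.*

**Definition 5 (Evasion time)** *An $\eta$-evader is a sequence of $\mathcal F_{k-1}$-measurable sets $U^k$ with $P(U^k)\ge\eta$. It is hit in iteration $k$ if $S^k\cap U^k\ne\emptyset$. Let $\sigma_m\le\infty$ be the iteration of its $m$th hit. The evasion time $H_m(\eta)$ is the supremum of $\mathbb E\sigma_m$ over $\eta$-evaders.*

**Lemma 6** *If $a\le\kappa_k(\eta)\le b$ wp1 for all $k$, then $m/b\le H_m(\eta)\le m/a$.*

**Proof:** Let $h_k$ be the probability of a hit in iteration $k$, given $\mathcal F_{k-1}$. Since $\{k\le\sigma_m\}\in\mathcal F_{k-1}$, the quantity $\mathbb E\sum_{k\le\sigma_m}h_k$ is the expected number of hits up to $\sigma_m$. It is at most $m$, and equals $m$ if $\mathbb E\sigma_m<\infty$. Every evader has $h_k\ge a$. The evader that always chooses a minimiser in Definition 4 has $h_k\le b$. □

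## 3 Complexity of the algorithm

We show first that every slow run of MSBD yields an evader, and then that every evader yields a slow run. Throughout, $0<\varepsilon<1$ and

$$N=\Big\lceil qT\Big(\frac{50LT}{\varepsilon}\Big)^{n/2+1}\Big\rceil,\qquad M=\Big\lceil\Big(\frac{L}{2qT}\Big)^{(n-2q-1)/2}\Big\rceil .$$

The first lemma limits the number of substantial improvements to a maximum of affine functions. It covers points shifted by their gradients, in the spirit of Dudley's approximation of convex bodies [4].

**Lemma 7** *Let $0<\delta\le1$. Let $y_1,\dots,y_J$ lie in the unit ball of $\mathbb R^n$, and let $f_1,\dots,f_J$ be affine functions with gradients of norm at most $L$. Suppose that for every $j$,*

$$\delta+\max\{0,f_1(y_j),\dots,f_{j-1}(y_j)\}\le f_j(y_j)\le1 .$$

*Then $J\le\frac12(25L/\delta)^{n/2+1}$.*

**Proof:** The points $z_j=y_j+\nabla f_j/L$ lie in the ball of radius 2. Cover this ball by at most $(1+4\sqrt{L/\delta})^n\le(25L/\delta)^{n/2}$ balls of radius $\sqrt{\delta/L}$ centred in it. Fix one of them, with centre $z$, and consider the indices $j$ for which it contains $z_j$. Completing the square gives

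$$\phi_j:=\min_y\Big\{f_j(y)+\tfrac L2\|y-z\|^2\Big\}=f_j(y_j)+\tfrac L2\|y_j-z\|^2-\tfrac L2\|z_j-z\|^2 .$$

Hence $\delta/2\le\phi_j\le1+9L/2$. For two such indices $l<j$,

$$\phi_l\le f_l(y_j)+\tfrac L2\|y_j-z\|^2\le\phi_j-\delta/2 .$$

Each ball therefore accounts for at most $11L/\delta$ indices. □

**Lemma 8** *For every admissible pair there are $\mathcal F_{k-1}$-measurable sets $U^k$ such that, in every run,*

*(a) $\Delta^k\le P(U^k)+\varepsilon$ for all $k$;*

*(b) $S^k\cap U^k\neq\emptyset$ for fewer than $N$ values of $k$.*

**Proof:** Let $\delta=\varepsilon/(2T)$. Place a node $\nu$ of stage $t$, with parent $\mu$, in $U^k$ if either

$$C_t^k(x_\mu^k,\omega_\nu)>\Lambda_t^k(x_\mu^k,\omega_\nu)+\delta\tag{1}$$

or

$$\sum_ip_{ti}\Lambda_t^k(x_\mu^k,\omega_{ti})>\Theta_t^k(x_\mu^k)+\delta.\tag{2}$$

(a) For a node $\nu$ of stage $t$, put $e_\nu=\mathcal Q_{t+1}(x_\nu^k)-\Theta_{t+1}^k(x_\nu^k)$. Let $P_\nu$ be the probability that a scenario through $\nu$ meets $U^k$ after stage $t$. We show by backward induction that

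$$e_\nu\le P_\nu+2(T-t)\delta .$$

At the root this gives (a), because there $e_\nu=\Delta^k$. At a leaf, $e_\nu=0$.

Let $\mu$ be a node of stage $t-1$. If (2) holds, all its children lie in $U^k$, and $e_\mu\le1=P_\mu$ by B.3. Otherwise

$$e_\mu\le\delta+\sum_ip_{ti}\big[Q_t(x_\mu^k,\omega_{ti})-\Lambda_t^k(x_\mu^k,\omega_{ti})\big].$$

The bracket is at most 1 for a child in $U^k$. For any other child $\nu$, feasibility of $x_\nu^k$ gives

$$Q_t(x_\mu^k,\omega_\nu)\le c_t^\top x_\nu^k+\mathcal Q_{t+1}(x_\nu^k)=C_t^k(x_\mu^k,\omega_\nu)+e_\nu .$$

Since (1) fails for this child, its bracket is at most $\delta+e_\nu$. Averaging over the children completes the induction.

(b) In each iteration with a hit, choose one $\nu\in S^k\cap U^k$, with parent $\mu$ and outcome $\omega_{ti}$. If (1) holds, append $\lambda(\cdot,\omega_{ti})$ to a list indexed by $(t,i)$, where $\lambda$ is the dual function computed at $\nu$. Its value at $x_\mu^k$ is at least the left side of (1), because cuts are never removed. If (1) fails, append the cut computed at $\mu$ to a list indexed by $t$. Its value at $x_\mu^k$ is at least the left side of (2).

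In both cases this value exceeds, by more than $\delta$, both zero and the values at $x_\mu^k$ of all earlier members of the list. It is at most 1 by Lemma 2 and B.3. After translating and scaling the state, Lemma 7 applies to each list. There are at most $(T-1)(q+1)<2qT$ lists, which gives (b). □

Both lower bounds use a *debt problem* with parameters $\zeta\in(0,1]$ and $\gamma=\varepsilon/(2T)$. In each stage $t<T$ we choose vectors $u,v\ge0$ in $\mathbb R^{q_{t+1}}$ with $u_i+v_i\le1$. If outcome $i$ follows, the amount $v_i$ falls due and the amount $u_i$ may be deferred again. The first stage has no cost and requires $p_2^\top(u+v)\ge\zeta$.

Stage $t\ge2$, with outcome $i$ and incoming state $(u^-,v^-)$, has cost $r+s$. Here $r,s\ge0$ and, for $j=1,\dots,q_t$,

$$r+p_{t+1}^\top(u+v)\ge u_j^--2\cdot\mathbf 1_{j\ne i},\tag{3}$$

$$s\ge v_j^--\gamma-2\cdot\mathbf 1_{j\ne i}.\tag{4}$$

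In stage $T$ the variables $u,v$ are absent. The outcome enters only the right-hand side. To obtain the form of Section 2, here and below, we add slack variables, shift signed variables to make them positive, and bound the cost variables above by 3. These upper bounds are never active at an optimum.

The debt problem has three properties.

*(D1) Its optimal value is at least $\zeta-(T-1)\gamma$.* For a feasible policy, let $d_t$ be the mean of $p_{t+1}^\top(u+v)$ in stage $t$, with $d_T=0$. By the rows with $j=i$, the mean cost of stage $t$ is at least $d_{t-1}-d_t-\gamma$. These bounds telescope.

*(D2) It satisfies B.3, we have $\|(u,v)\|^2\le q$, and the gradients of a dual function in $u^-$ and in $v^-$ each have norm at most 1.* Indeed, paying everything at once costs at most $u_i^-+v_i^-\le1$. The multipliers of the rows containing $r$ sum to at most 1, and so do those of the rows containing $s$.

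*(D3) If $P(U)\ge\zeta$, there is a feasible policy with $r=0$ in which $v_i^-=0$ at every node outside $U$, where $i$ is the last index of that node.* We call it the $U$-policy. To define it at a node $\mu$, consider the child $\nu=(\mu,i)$. Let $v_i=1$ if $\nu$ is the first node of $U$ on the path to $\nu$, and let $v_i=0$ otherwise. Let $u_i$ be the probability that a scenario through $\nu$ meets $U$ for the first time after $\nu$. Then $u_i+v_i\le1$, and $p_2^\top(u+v)=P(U)$ at the root. Conditioning on the next outcome shows that row $i$ of (3) holds with equality for $r=0$.

Thus the debt cannot be avoided, but all payments can be moved into any set of probability at least $\zeta$. If that set is not sampled, the algorithm never learns that payment is required.

**Lemma 9** *Let $n\ge2q+2$ and $L\ge2q$, and let $U$ be a nonempty set of non-root nodes. There is a problem with $Q_1>P(U)-\varepsilon$ that is admissible with every solver, and on which every solver has $C_1^k=0$ up to and including the first iteration with $S^k\cap U\ne\emptyset$.*

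**Proof:** Take the debt problem with $\zeta=P(U)$, and enlarge its state to $y=(w,u,v)$ with $w\in[-1,1]^2$. Label the non-leaf nodes by distinct points $w_\nu$ of the unit circle. Put $y_\nu=(w_\nu,u_\nu,v_\nu)$, where $(u_\nu,v_\nu)$ is the $U$-policy. Constrain the first-stage state to equal $y_\nu$ for the root $\nu$.

For $2\le t<T$, let $K_t$ be the convex hull of the points $(w_\mu,\mathbf e_i,y_\nu)$, where $\nu=(\mu,i)$ ranges over stage $t$ and $\mathbf e_i$ is the $i$th unit vector. Add to the cost of stage $t$ the term

$$\frac{\gamma}{2T}\operatorname{dist}_\infty\big((w^-,\mathbf e_i,y),K_t\big).$$

This term has a linear programming representation with $w^-$ and $\mathbf e_i$ on the right-hand side. The points $(w_\mu,\mathbf e_i)$ are distinct and lie on a sphere, so each is extreme in their convex hull. Consequently, when $w^-=w_\mu$, the term vanishes only for $y=y_{(\mu,i)}$.

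The distance is at most 2, so the new terms total at most $\gamma$. Dividing all costs by $1+\gamma$ restores B.3, and by (D1) it leaves $Q_1\ge\zeta-T\gamma>\zeta-\varepsilon$. We may take $D=\sqrt{q+2}$. The gradient of a dual function in $w^-$ has norm at most 1, so B.2 follows from (D2) and $\sqrt{3(q+2)}\le2q$.

Suppose that rows (4) have had zero multipliers before iteration $k$. With these rows deleted, the policy $(y_\nu)$ can be followed at zero cost. By Lemma 2, the functions $\Theta^k_{t+1}$ vanish at its states, and so $C_1^k=0$.

Consider $[AP_t^k]$, $t<T$, at $\nu=(\mu,i)$ with incoming state $y_\mu$. The optimal $s$ is determined by that state. The rest of the objective is nonnegative, and it vanishes at $y=y_\nu$, $r=0$. Every optimal solution therefore has distance zero, and hence $y=y_\nu$. By induction on $t$, every solver follows the $U$-policy in iteration $k$.

By (D3), rows (4) then have negative right-hand sides at every node outside $U$. They are slack there, whatever cuts are present. Their multipliers therefore remain zero unless $S^k$ meets $U$, and the result follows by induction on $k$. □

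The next construction follows a moving set and survives many hits. It places independent pieces of a convex function around a sphere, as in Nesterov's example for Kelley's method [13].

**Lemma 10** *Let $n\ge2q+2$, $L\ge2qT$ and $\zeta\in(0,1]$. There is a problem with $Q_1>\zeta-\varepsilon$, admissible with every solver, with the following property. For every $\zeta$-evader, some solver has $C_1^k=0$ for all $k\le\sigma_M$.*

**Proof:** Put $d=n-2q$ and $\ell=L/(qT)\ge2$. By comparison of volumes, a maximal $\sqrt{2/\ell}$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $M$ points. Lifting them to a hemisphere gives unit vectors $w_1,\dots,w_M\in\mathbb R^d$ with

$$\ell(1-w_l^\top w_m)\ge1\qquad(l\ne m).$$

Add to the debt problem a state $w$, which is chosen in the convex hull of these vectors in stage 1 and then passed on by the rows $w=w^-$. In each stage $t\ge2$, for all $j$ and $l=1,\dots,M$, add the rows

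$$s\ge v_j^--\gamma/2-\ell(1-w_l^\top w^-)-2\cdot\mathbf 1_{j\ne i}.\tag{$5_l$}$$

Properties (D1) and (D2) continue to hold. The multiplier of $w=w^-$ is a convex combination of the gradients in $w$ of the cuts, and rows $(5_l)$ together contribute a vector of norm at most $\ell$. By backward induction, all gradients in $w^-$ have norm at most $(T-1)\ell$. With $D=\sqrt{q+1}$, condition B.2 follows from

$$\sqrt{q+1}\,\sqrt{2+(T-1)^2\ell^2}\le qT\ell=L .$$

Suppose that the evader has been hit $m-1<M$ times before iteration $k$. The solver then chooses $w=w_m$ and the $U^k$-policy, with the least feasible $s$. We show by induction on $k$ that this choice is optimal, and that rows (4) and $(5_l)$, $l\ge m$, have had zero multipliers before iteration $k$.

Assume the statement about multipliers, and delete those rows. The remaining rows $(5_l)$ have negative right-hand sides at $w_m$, so the proposed states can be followed at zero cost in the relaxed problem. By Lemma 2, the functions $\Theta^k_{t+1}$ vanish at these states. Since $r=0$ and the optimal $s$ is determined by the incoming state, the proposed decisions solve the approximate problems. In particular $C_1^k=0$.

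In the problems solved in Step 3, rows $(5_l)$ with $l\ne m$ are slack. Rows (4) are slack because they are strictly weaker than $(5_m)$. By (D3), rows $(5_m)$ are slack outside $U^k$. Among these rows, therefore, only $(5_m)$ can acquire nonzero multipliers, and only if the evader is hit. This completes the induction. □

**Theorem 11** *Consider any sampling procedure, and let $0<\eta<1$.*

*(a) If $\varepsilon<\eta$, then $W(\eta)\le H_N(\eta-\varepsilon)$.*

*(b) If $\varepsilon\le1-\eta$, $n\ge2q+2$ and $L\ge2qT$, then $W(\eta)\ge H_M(\eta+\varepsilon)$.*

**Proof:** (a) Take the sets of Lemma 8. For $k<\tau_\eta$ they satisfy $P(U^k)>\eta-\varepsilon$. For $k\ge\tau_\eta$, replace $U^k$ by the set of all non-root nodes. Since $\{k<\tau_\eta\}\in\mathcal F_{k-1}$, this defines an $(\eta-\varepsilon)$-evader. It is hit fewer than $N$ times before $\tau_\eta$, so $\tau_\eta\le\sigma_N$.

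(b) Apply Lemma 10 with $\zeta=\eta+\varepsilon$. For $k\le\sigma_M$ we have $\Delta^k\ge Q_1-C_1^k>\eta$, so $\tau_\eta\ge\sigma_M$. Now take the supremum over evaders. □

**Theorem 12** *For an i.i.d. procedure, under the respective hypotheses of Theorem 11,*

$$\frac{M}{\kappa(\eta+\varepsilon)}\le W(\eta)\le\frac{N}{\kappa(\eta-\varepsilon)} .$$

*Moreover, if $\varepsilon\le1-\eta$, $n\ge2q+2$ and $L\ge2q$, there is one problem, admissible with every solver, on which every solver has $\mathbb E\tau_\eta\ge1/\kappa(\eta+\varepsilon)$.*

**Proof:** Lemma 6 gives $H_m=m/\kappa$. For the last claim, apply Lemma 9 to a set that attains $\kappa(\eta+\varepsilon)$. The time of its first hit has mean $1/\kappa(\eta+\varepsilon)$. □

**Theorem 13** *Fix $q$ and $n\ge2q+2$, and let a tree and a sampling procedure be given for each $T$. The following are equivalent:*

*(i) for each $\eta\in(0,1)$, $W(\eta)$ is bounded by a polynomial in $T$ and $L$;*

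*(ii) for each $\eta\in(0,1)$, $H_m(\eta)$ is bounded by a polynomial in $T$ and $m$.*

*For i.i.d. procedures, they are also equivalent to:*

*(iii) for each $\eta\in(0,1)$, $1/\kappa(\eta)$ is bounded by a polynomial in $T$.*

**Proof:** Theorem 11(a) with $\varepsilon=\eta/2$ shows that (ii) implies (i). Conversely, $L=2qTm^2$ gives $M\ge m$, and then $H_m(\eta)\le W(\eta/2)$ by Theorem 11(b). The last equivalence follows from $H_m=m/\kappa$. □

Almost sure convergence also follows from Lemma 8. Suppose that every non-root node belongs to $S^k$ with conditional probability at least $a>0$. By part (b), the expected number of iterations with $U^k\ne\emptyset$ is at most $N/a$. By part (a), $\limsup_k\Delta^k\le\varepsilon$ wp1, for every $\varepsilon$. Hence, wp1, $C_1^k\to Q_1$ and every accumulation point of $(x_1^k)$ is optimal, which are the conclusions of [11].

## 4 Polynomial and exponential sampling algorithms

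In [11], CSP requires that $\Omega^k_t$ be empty only finitely often. SIP requires that each outcome lie, with positive probability, both on the path and in $\Omega_t^k$. A version of SIP for whole histories is sufficient for polynomial complexity.

**Lemma 14** *Suppose that each iteration draws a path, and that for some $\beta>0$ and every non-root node $\nu$,*

$$\Pr(\nu\in S^k\text{ and the path passes through }\nu\mid\mathcal F_{k-1})\ge\beta P(\{\nu\}).$$

*Then $\kappa_k(\eta)\ge\beta\eta$. Hence $W(\eta)\le2N/(\beta\eta)$ for every $n$, where $N$ is evaluated at $\varepsilon=\eta/2$.*

**Proof:** Given $U$, consider its nodes that have no proper ancestor in $U$. The corresponding events above are disjoint, and each implies a hit. Their probabilities sum to at least $\beta P(U)$. Now apply Lemma 6 and Theorem 11(a). □

**Example 1 (SDDP, CUPPS, DOASA, AND and ReSa)** Suppose that forward outcomes are drawn independently with the true probabilities. In SDDP and CUPPS we have $\omega_t^k\in\Omega_t^k$, so $\beta=1$. In DOASA with backward samples independent of the path, $\beta$ is the least probability with which an outcome is included. These samples need not reflect the true probabilities.

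For AND and ReSa we follow the description in [11], and assume that nodes are retained without regard to their outcomes. The ancestry of a retained node of stage $T-1$, followed by one fresh outcome, is then a path with the true distribution. AND solves all children of every retained node, so $\beta=1$. If ReSa does so for a uniformly chosen nonempty subset of at most $s$ retained nodes per stage, then $\beta=1/s$ is valid. Under these conditions, all five methods have polynomial complexity for fixed $n$ and $\beta$.

**Example 2 (Biased forward sampling)** Let $p_{ti}=p_i$ in every stage. Consider an i.i.d. procedure with one path per iteration and $\omega_t^k\in\Omega_t^k$. Its outcomes are drawn independently with fixed positive probabilities $\tilde p\ne p$. This occurs in importance sampling, and in uniform sampling of unequally likely outcomes. CSP and SIP hold with probabilities independent of $T$, and the algorithm converges wp1.

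Let $I=\mathrm{KL}(p\|\tilde p)$ and $\varsigma^2>0$ be the mean and variance of $\log(p_i/\tilde p_i)$ under $p$. Let $\Phi$ be the standard normal distribution function.

**Theorem 15** *In Example 2, fix $\eta\in(0,1)$ and $n\ge2q+2$, and let $2q\le L\le T^{O(1)}$. Then, as $T\to\infty$,*

$$\log W(\eta)=TI+\varsigma\sqrt T\,\Phi^{-1}(1-\eta)+O(\log T).\tag{6}$$

*The lower bound holds whichever solver is used.*

**Proof:** Let $\tilde P$ be the law of the path, and define

$$b(\eta)=\min\{\tilde P(E):E\text{ a set of scenarios},\ P(E)\ge\eta\}.$$

A set $U$ is hit if the path meets it. Conversely, a hit requires the path to meet a parent of a node of $U$. From the first such parent, the path enters $U$ with probability at least $\min_i\tilde p_i$. Therefore

$$b(\eta)\le\kappa(\eta)\le b(\eta)/\min_i\tilde p_i.\tag{7}$$

The asymptotics of $b$ are classical in hypothesis testing [16], and we include the short argument. Let $Z=\log(P/\tilde P)$ and $a=TI+\varsigma\sqrt T\,\Phi^{-1}(1-\eta)$. By the Berry–Esseen theorem there is a constant $c$ such that, for large $T$,

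$$P(Z\ge a-c)\ge\eta+2T^{-1/2},\qquad P(Z>a+c)\le\eta-2T^{-1/2}.$$

Let $|\eta'-\eta|\le T^{-1/2}$. The first inequality gives $b(\eta')\le\tilde P(Z\ge a-c)\le e^{c-a}$. By the second, $P(E)\ge\eta'$ implies

$$\tilde P(E)\ge e^{-a-c}P(E\cap\{Z\le a+c\})\ge e^{-a-c}T^{-1/2}.$$

Thus $\log(1/\kappa(\eta'))=a+O(\log T)$. Apply Theorem 12 with $\varepsilon=T^{-1/2}$, for which $\log N=O(\log T)$. □

The same exponent governs the sample size needed in importance sampling [1].

We can also determine how much bias is harmless. Let $\tilde p$ depend on $T$, with entries bounded away from zero. Then $I$ is of order $\|\tilde p-p\|^2$ and $\varsigma^2=O(I)$. Using Chebyshev's inequality in place of the Berry–Esseen theorem gives $\log(1/\kappa(\eta))=TI+O(1+\sqrt{TI})$. By Theorem 13, for fixed $n\ge2q+2$ the complexity is polynomial if and only if

$$\|\tilde p-p\|=O\big(\sqrt{(\log T)/T}\big).$$

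For a fixed bias, exponential growth already appears with one state variable and no decisions. Let $x_{T-1}$ accumulate the fraction of stages $2,\dots,T-1$ whose outcome has $p_i>\tilde p_i$. Its means under $P$ and $\tilde P$ differ by $g=\frac12\|p-\tilde p\|_1$. Let $a$ be their midpoint, and let the only cost be $\max\{0,x_{T-1}-a\}$, paid in stage $T$. Then $Q_1\ge g/2$ by Jensen's inequality. By Lemma 2, the lower bound stays at zero until a path has $x_{T-1}\ge a$. By Hoeffding's inequality, this has probability at most $e^{-(T-2)g^2/2}$ in each iteration.

**Example 3 (Dependent iterations)** Let each stage have $q$ equally likely outcomes, and draw an initial path from the true distribution. In each iteration of SDDP, let each stage independently keep its previous outcome with a fixed probability $\theta\in(0,1)$, and otherwise draw a new one. Every path then has exactly the true distribution.

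Given the past, however, each stage is sampled from a permutation of

$$\tilde p=\Big(\theta+\frac{1-\theta}q,\ \frac{1-\theta}q,\ \dots,\ \frac{1-\theta}q\Big).$$

By symmetry, (7) holds for every $\kappa_k$. Lemma 6 and Theorem 11 now give (6), for fixed $n\ge2q+2$ and $2qT\le L\le T^{O(1)}$. Thus correct marginal distributions do not ensure polynomial complexity, however small $\theta$ is. Here the worst case includes the choice of solver.

**Example 4 (Dependence between the two passes)** Let $T=3$, with two equally likely outcomes per stage and independent paths from the true distribution. Let $\Omega_2^k$ contain both outcomes. Let $\Omega_3^k$ contain only the outcome whose index equals that of $\omega_2^k$. Then CSP and SIP hold.

The leaves $(1,2)$ and $(2,1)$ never belong to $S^k$, so $\kappa(1/2)=0$. Lemma 9 gives a problem with $Q_1>0$ on which $C_1^k=0$ for all $k$. A restriction on the dependence between the passes must therefore be read into Theorem 10 of [11].

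| Sampling procedure | Coverage | Worst-case iterations |
|---|---|---|
| SDDP, CUPPS, AND | $\ge\eta$ | polynomial in $T$ |
| DOASA | $\ge\beta\eta$ | polynomial in $T$, $1/\beta$ |
| ReSa | $\ge\eta/s$ | polynomial in $T$, $s$ |
| Examples 2 and 3 | $e^{-TI+O(\sqrt T)}$ | $e^{TI+O(\sqrt T)}$ |
| Example 4, $\eta<1/2$ | $0$ | $\infty$ |

Table 1: The examples, under the conditions stated above, for fixed $q$, $\eta$ and $n\ge2q+2$, and $2qT\le L\le T^{O(1)}$.

## 5 Conclusions

The worst-case complexity of MSBD is governed by how long a set of nodes of substantial true probability can escape the sampling. For i.i.d. procedures and fixed $n\ge2q+2$, it equals the reciprocal of the coverage, up to a polynomial factor and a small change in accuracy. Lemma 14 also gives a simple safeguard. Whatever is done in the other iterations, running an ordinary SDDP or CUPPS iteration with a fixed probability $\beta$ ensures polynomial complexity in fixed dimension.

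Three questions remain. The factors $M$ and $N$ do not match, although for fixed $q$ both grow as $L^{n/2+O(1)}$. We do not characterise the complexity when $n<2q+2$, where only our upper bounds apply in general. Finally, Lemma 10 uses ties, while Lemma 9 avoids them by using stage problems with one column per node. We do not know whether Theorem 11(b) holds for every solver.

## References

[1] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Annals of Applied Probability* 28, 1099–1135, 2018.

[2] Z.L. Chen and W.B. Powell, Convergent cutting-plane and partial-sampling algorithm for multistage stochastic linear programs with recourse, *Journal of Optimization Theory and Applications* 102, 497–524, 1999.

[3] C.J. Donohue, *Stochastic Network Programming and the Dynamic Vehicle Allocation Problem*, Ph.D. dissertation, University of Michigan, 1996.

[4] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* 10, 227–236, 1974.

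[5] Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor, Tight regret bounds for model-based reinforcement learning with greedy policies, *Advances in Neural Information Processing Systems* 32, 2019.

[6] M. Forcier and V. Leclère, Trajectory following dynamic programming algorithms without finite support assumptions, *Journal of Convex Analysis* 30, 951–999, 2023.

[7] P. Girardeau, V. Leclère and A.B. Philpott, On the convergence of decomposition methods for multistage stochastic convex programs, *Mathematics of Operations Research* 40, 130–145, 2015.

[8] M. Hindsberger and A.B. Philpott, ReSa: A method for solving multi-stage stochastic linear programs, manuscript, 2003.

[9] G. Lan, Complexity of stochastic dual dynamic programming, *Mathematical Programming* 191, 717–754, 2022; corrected version at arXiv:1912.07702.

[10] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713, 2026.

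[11] K. Linowsky and A.B. Philpott, On the convergence of sampling-based decomposition algorithms for multistage stochastic programs, *Journal of Optimization Theory and Applications* 125, 349–366, 2005. Theorem numbers refer to the version of March 18, 2004.

[12] R. Munos, Error bounds for approximate policy iteration, *Proceedings of the 20th International Conference on Machine Learning*, 2003.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] M.V.F. Pereira and L.M.V.G. Pinto, Multi-stage stochastic optimization applied to energy planning, *Mathematical Programming* 52, 359–375, 1991.

[15] A.B. Philpott and Z. Guan, On the convergence of stochastic dual dynamic programming and related methods, *Operations Research Letters* 36, 450–455, 2008.

[16] V. Strassen, Asymptotische Abschätzungen in Shannons Informationstheorie, *Transactions of the Third Prague Conference on Information Theory*, 689–723, 1962.

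[17] S. Zhang and X.A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, *Mathematical Programming* 196, 935–985, 2022.
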